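# ONE COUPLING FOR ALL CONCAVE COSTS: NEAR-OPTIMAL GIBBS COUPLINGS FOR UNBIASED CONTRASTIVE DIVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unbiased contrastive divergence trains a restricted Boltzmann machine by running two coupled Gibbs samplers until they meet. Each update couples two product distributions, and it should make the two draws equal as often as possible and close otherwise. In this article we show that one algorithm serves both aims, for every concave notion of closeness at once. It sorts the coordinates and makes a single pass, with no rejection sampling. The resulting coupling is maximal, exactly minimizes the expected Hamming distance, and is within a factor of 3 of optimal for every increasing concave function of that distance, including the Euclidean norm. The couplings now in use lose powers of the dimension in that norm, and the loss can dominate the cost of training. We construct machines with $n$ units per layer on which they need $\exp(\Omega(\sqrt n))$ sweeps to meet, whereas the new coupling needs $O(\log n)$.

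## 1 INTRODUCTION

Maximum likelihood training of an energy-based model requires expectations under the model distribution. For the restricted Boltzmann machine (RBM), contrastive divergence (Hinton, 2002) approximates them by a few Gibbs sweeps, which biases the gradient. Qiu et al. (2020) removed this bias with the unbiased contrastive divergence (UCD) algorithm, building on Glynn & Rhee (2014) and Jacob et al. (2020). UCD runs two dependent copies of the Gibbs sampler until they coincide, so its cost is governed by how the copies are coupled.

The units of one RBM layer are independent given the other layer. The basic task is therefore to couple two product distributions on $\{0,1\}^N$. Qiu et al. (2020, Appendix A.2) proposed to maximize the probability that the draws agree and, subject to that, to keep their expected Euclidean distance small. They then identified this distance with the number of unequal coordinates, and reduced it with common random numbers (CRN).

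However, the Euclidean distance is the *square root* of that number. A concave cost favors a rare large disagreement over a frequent small one, and no coordinatewise construction can make this trade. It is thus natural to ask whether the stated objective can be optimized efficiently, and whether doing so matters for UCD. The first question is a transport problem on $2^N$ points. Even for the simplest concave cost, its optimal value is #P-hard to compute (Bhattacharyya et al., 2023).

In this article we solve the problem up to a constant factor, and show that it matters a great deal. Our main results are the following:

- We give a coupling that runs in worst-case time $O(N\log N)$. It is exactly optimal for both the agreement probability and the Hamming distance.
- The same coupling is within a factor of 3 of optimal for all concave costs. The proof gives a two-sided formula for the optimal transport cost, and extends to arbitrary finite alphabets.
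- With this coupling, UCD stops in $O(\log n)$ sweeps when the weight matrix is the sum of a part with small row and column sums and a part with small spectral norm. On some such matrices the existing couplings need $\exp(\Omega(\sqrt n))$ sweeps.

## 2 A BRIEF REVIEW OF UNBIASED CONTRASTIVE DIVERGENCE

An RBM has layers $v\in\{0,1\}^m$ and $h\in\{0,1\}^n$, and its distribution $\mathcal M$ is proportional to $\exp(v^{\mathrm T}\boldsymbol b+v^{\mathrm T}Wh+h^{\mathrm T}\boldsymbol c)$. Let $\sigma$ be the sigmoid function. A Gibbs sweep consists of two half-steps, which draw $v\sim\mathsf{Bernoulli}(\sigma(Wh+\boldsymbol b))$ and then $h\sim\mathsf{Bernoulli}(\sigma(W^{\mathrm T}v+\boldsymbol c))$.

UCD starts two chains $\xi_t=(v_t,h_t)$ and $\eta_t=(v'_t,h'_t)$ at a common state. It advances the first by one sweep, and then updates $(\xi_t,\eta_{t-1})$ jointly. With the stopping time $\tau=\inf\{t\ge1:\xi_t=\eta_{t-1}\}$ and a fixed $k\ge1$, it estimates $\mathbb E_{\mathcal M}f$ by
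$$\tilde g=f(\xi_k)+\sum_{t=k+1}^{\tau-1}\{f(\xi_t)-f(\eta_{t-1})\}.\tag{1}$$

A coupling $(X,Y)$ of $P$ and $Q$ is *maximal* if $\Pr(X\ne Y)$ equals the total variation distance $\mathrm{TV}(P,Q)$, its smallest possible value. Qiu et al. (2020) gave two joint updates. Their *general coupling* (their Algorithm 1, here without truncation) is maximal and has independent residuals. Their *RBM coupling* (their Algorithm 3) is maximal on the visible layer, where two rejection samplers with shared proposals generate the residuals. On the hidden layer it uses CRN, which means thresholding one uniform vector at both mean vectors.

To compare couplings, let $d(x,y)$ be the Hamming distance. We call $\varphi$ a *concave cost* if it is concave and nondecreasing on $\{0,\dots,N\}$ with $\varphi(0)=0$. Define
$$\mathrm{OPT}_\varphi=\min\{\mathbb E\,\varphi(d(X,Y)):X\sim P,\ Y\sim Q\},$$
and write $\mathrm{OPT}_K$ for the cost $\min\{d,K\}$. On binary vectors, every $\ell_p$ distance with $1\le p\le\infty$ is a concave cost. All maximal couplings have the same $\Pr(X\neq Y)$, so conditioning on $X\ne Y$, as Qiu et al. do, does not change the ratios between their costs.

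## 3 THE SORTED COUPLING ALGORITHM

### 3.1 A MAXIMAL COUPLING IN ONE PASS

Let $P$ and $Q$ be products of Bernoulli distributions with means $p_i,q_i\in(0,1)$ and mass functions $p_i(\cdot),q_i(\cdot)$. Set
$$\varepsilon_i=|p_i-q_i|,\qquad \Delta_i=|\sigma^{-1}(p_i)-\sigma^{-1}(q_i)|.$$
Like CRN, Algorithm 1 uses one shared uniform variable per coordinate. Its thresholds, however, depend on the likelihood ratios $L$ and $M$ of the coordinates drawn so far.

---
**Algorithm 1** Sorted coupling

**Input:** Means $p_1,\dots,p_N$ and $q_1,\dots,q_N$
**Output:** A coupling $(X,Y)$ of $P$ and $Q$

1. Reorder the coordinates so that $\Delta_1\le\dots\le\Delta_N$.
2. Wherever $p_i>q_i$, exchange the symbols 0 and 1, so that $p_i\le q_i$. Set $L=M=1$.
3. For $i=1,\dots,N$:
   - If $X_{<i}=Y_{<i}$, set $\ \alpha=\dfrac{\min\{p_i,Lq_i\}}{\min\{1,L\}}$ and $\beta=\dfrac{\min\{1-q_i,M(1-p_i)\}}{\min\{1,M\}}$.
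   - Otherwise, set $\ \alpha=\dfrac{(p_i-Lq_i)_+}{1-L}$ and $\beta=\dfrac{(1-q_i-M(1-p_i))_+}{1-M}$.
   - Draw $U\sim\mathsf{Uniform}(0,1)$. Set $X_i=\mathbf 1\{U\le\alpha\}$ and $Y_i=\mathbf 1\{U\le1-\beta\}$.
   - Update $L\leftarrow L\,q_i(X_i)/p_i(X_i)$ and $M\leftarrow M\,p_i(Y_i)/q_i(Y_i)$.
4. Undo the reordering and the exchanges, and return $(X,Y)$.
---

We count real arithmetic operations and uniform draws at unit cost. The algorithm then takes one sort and $O(N)$ further operations. Below, subscripts on $P$ and $Q$ denote marginals, and indices refer to the sorted order.

**Theorem 1.** *Algorithm 1 is well defined and returns a coupling of $P$ and $Q$. For every $i$,*
$$\Pr(X_i\ne Y_i)=\varepsilon_i,\qquad \Pr(X_{\le i}\ne Y_{\le i})=\mathrm{TV}(P_{\le i},Q_{\le i}).$$
*In particular, it minimizes both $\Pr(X\ne Y)$ and $\mathbb E\,d(X,Y)$ over all couplings.*

### 3.2 NEAR-OPTIMALITY FOR ALL CONCAVE COSTS

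Theorem 1 holds in any order of the coordinates. Sorting ensures that for every threshold $\lambda$, the coordinates with $\Delta_i\le\lambda$ form a prefix, and so are maximally coupled as a block. For the cost $\min\{d,K\}$, we can charge $K$ when this block disagrees and charge the other coordinates one at a time. The best $\lambda$ depends on $K$, but the algorithm handles all thresholds together. Our main theorem shows that no coupling does much better. Define
$$G(\lambda)=\sum_{i=1}^N\varepsilon_i\min\{1,\Delta_i/\lambda\},\qquad \Phi_K=\min\Big\{K,\ \inf_{\lambda>0}\big[G(\lambda)+\lambda K^2/16\big]\Big\}.$$

**Theorem 2.** *For all $N,P,Q$ and every concave cost $\varphi$, the output of Algorithm 1 satisfies*
$$\mathbb E\,\varphi(d(X,Y))\le3\,\mathrm{OPT}_\varphi.$$
*Moreover, for every integer $K\ge4$,*
$$\Phi_K/3\le\mathrm{OPT}_K\le\mathbb E\min\{d(X,Y),K\}\le\Phi_K.\tag{2}$$

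One might hope for a coupling that is nearly maximal on *every* block of coordinates. This is impossible, and Algorithm 1 has the smallest possible order of loss.

**Corollary 1.** *For every $A\subset\{1,\dots,N\}$, Algorithm 1 satisfies $\Pr(X_A\ne Y_A)\le12N^{1/4}\,\mathrm{TV}(P_A,Q_A)$. There are $P$ and $Q$ for which every coupling loses a factor $\Omega(N^{1/4})$ on some block $A$.*

### 3.3 CATEGORICAL UNITS

Softmax units lead to product distributions on larger alphabets. We reduce them to the binary case by first drawing, in each coordinate, a set of at most two candidate symbols shared by both chains.

**Theorem 3.** *Let $P$ and $Q$ be products of positive distributions on finite alphabets. There is a coupling that is maximal, minimizes $\mathbb E\,d(X,Y)$, and satisfies $\mathbb E\,\varphi(d(X,Y))\le5\,\mathrm{OPT}_\varphi$ for every concave cost. It can be sampled with one call to Algorithm 1, plus time linear in the sum of the alphabet sizes.*

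## 4 TRAINING RESTRICTED BOLTZMANN MACHINES

Algorithm 2 applies the sorted coupling to both layers. It has no tuning parameter, and adds $O(m\log m+n\log n)$ operations to the matrix products of a sweep.

---
**Algorithm 2** Sorted coupling for RBM

**Input:** $\xi_t=(v_t,h_t)$ and $\eta_{t-1}=(v'_{t-1},h'_{t-1})$
**Output:** $\xi_{t+1}$ and $\eta_t$

1. Draw $(v_{t+1},v'_t)$ by Algorithm 1 with means $\sigma(Wh_t+\boldsymbol b)$ and $\sigma(Wh'_{t-1}+\boldsymbol b)$.
2. Draw $(h_{t+1},h'_t)$ by Algorithm 1 with means $\sigma(W^{\mathrm T}v_{t+1}+\boldsymbol c)$ and $\sigma(W^{\mathrm T}v'_t+\boldsymbol c)$.
---

We analyze weights that have two components, such as localized filters on top of a dense random initialization. Let $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\|\cdot\|_2$ denote the largest absolute column sum, the largest absolute row sum, and the spectral norm of a matrix.

**Assumption 1.** *There is a decomposition $W=S+D$ such that $\rho:=(\kappa_v\kappa_h)^{3/2}<1$, where*
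$$\kappa_v=\Big(\frac{\|S\|_1}{4}\Big)^{1/3}+\Big(\frac{\sqrt m\,\|D\|_2^2}{16}\Big)^{1/3},\qquad \kappa_h=\Big(\frac{\|S\|_\infty}{4}\Big)^{1/3}+\Big(\frac{\sqrt n\,\|D\|_2^2}{16}\Big)^{1/3}.$$

The algorithm does not need to know the decomposition. Taking $D=0$ gives the Dobrushin-type condition $\|W\|_1\|W\|_\infty<16$ (compare Tosh, 2016), and taking $S=0$ gives $(mn)^{1/4}\|W\|_2^2<16$. For example, a $784\times1000$ matrix with independent $\mathcal N(0,0.01^2)$ entries typically violates the first condition, but satisfies the second with $\rho\approx0.66$.

**Theorem 4.** *Under Assumption 1, for any biases, Algorithm 2 contracts the Euclidean distance:*
$$\mathbb E\big(\|h_{t+1}-h'_t\|_2\mid\xi_t,\eta_{t-1}\big)\le\rho\,\|h_t-h'_{t-1}\|_2.$$
*From any initial state, $\Pr(\tau>t)\le\sqrt n\,\rho^{t-2}$ for $t\ge2$, and*
$$\mathbb E(\tau)\le3+\frac{1+\frac12\log n}{1-\rho}.$$
*If $\|f\|_2\le B$ everywhere, then the estimator (1) is unbiased, and*
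$$\big\{\mathbb E\|\tilde g-f(\xi_k)\|_2^2\big\}^{1/2}\le\frac{2Bn^{1/4}\rho^{(k-1)/2}}{1-\sqrt\rho}.$$

## 5 RELATED WORK

Maximal couplings are usually sampled by rejection, and the variance of their running time is unbounded as the two distributions approach each other. Gerber & Lee (2020) and Corenflos & Särkkä (2022) control this variance by giving up exact maximality. Closeness is commonly obtained from two-scale rules, which use CRN for distant states and attempt a meeting for nearby ones (Biswas et al., 2022). For Gaussians with equal covariance, the reflection-maximal coupling combines the two aims (Bou-Rabee et al., 2020). Concave distances are a standard tool for proving contraction (Eberle, 2016), and Papp & Power (2026) derive the efficiency of unbiased estimators from contractivity. For RBMs, Taniguchi et al. (2023) observed exponential growth of Gibbs coupling times and replaced the sampler. We keep the sampler and change only the coupling.

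Two existence results are close to Theorem 1. For a metric cost, an optimal plan can leave the common mass in place, so some maximal coupling minimizes the Hamming distance (see Gangbo & McCann, 1996, for concave costs). Couplings that are maximal on all prefixes were constructed by Völlering (2016). Sequential sampling from residuals of running likelihood ratios also appears in block verification for speculative decoding (Sun et al., 2024). Our additions are that a single pass can be maximal on all prefixes and all coordinates together, and that sorting then makes it nearly optimal for every concave cost.

Smirnov (2026) and Avital et al. (2026) recently determined the total variation distance between product distributions up to constants. That distance is $\mathrm{OPT}_1$. Theorems 2 and 3 treat all concave costs, with constants independent of $K$, and attain them by one efficient coupling. The split into an $\ell_1$ part and an $\ell_2$ part is familiar from Rademacher sums (Montgomery-Smith, 1990). The reduction behind Theorem 3 is Birnbaum's (1961) decomposition of a binary experiment into two-point experiments.

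## 6 COMPARISON WITH EXISTING COUPLINGS

### 6.1 A SINGLE UPDATE

Neither of the layer updates of Qiu et al. approximates their Euclidean objective within a constant.

**Proposition 1.** *There are Bernoulli products on which CRN exceeds the minimum of $\mathbb E\|X-Y\|_2$ by a factor $\Omega(N^{1/4})$. There are others on which the visible update of the RBM coupling of Qiu et al. exceeds it by a factor $\Omega(N^{1/2})$.*

### 6.2 THE STOPPING TIME

Let $\omega(P,Q)=1-\mathrm{TV}(P,Q)$ be the overlap. We call a method *$C$-two-scale* if the following holds in every half-step. Given the layers generated so far, the law of the new pair is within total variation distance $C\omega(P,Q)$ of some coupling of $P$ and $Q$ whose pairs $(X_i,Y_i)$ are independent across $i$.

CRN has $C=0$. The general coupling and the RBM coupling of Qiu et al. have $C=2$ and $C=3$ (Appendix A.7). The class also contains every rule that uses CRN when $\omega<1/C$ and an arbitrary coupling otherwise, and it is closed under adaptive switching.

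**Theorem 5.** *There is a constant $c_0>0$ such that, for every sufficiently large even $n$, some RBM with $m=n$ has the following properties from every initial state.*

1. *Algorithm 2 has $\mathbb E(\tau)\le6+\frac32\log n$.*
2. *Every $C$-two-scale method has $\Pr(\tau\le t)\le2(C+1)\,t\,e^{-c_0\sqrt n}$ for all $t>0$, and hence $\mathbb E(\tau)\ge e^{c_0\sqrt n}/\{8(C+1)\}$.*

The example has weak dense weights and strong sparse weights. Under CRN, the dense weights sustain at least order $\sqrt n$ disagreements. The sparse weights then make a meeting of the whole layer very unlikely. The sorted coupling avoids this, because it can make all weakly affected units agree as a block while the other disagreements die out.

## 7 DISCUSSION

For product distributions, frequent meeting and small distance are compatible, and one coupling is nearly optimal for all concave measures of distance. The Euclidean objective of Qiu et al. turns out to be the useful one: it is the distance that contracts in Theorem 4.

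We do not know the best constant in Theorem 2. Theorem 5 is asymptotic, with a very small $c_0$, and we report no experiments. Its lower bound concerns couplings and does not exclude other routes to unbiasedness, such as the perfect samplers of Göbel et al. (2024). Finally, Theorems 1 and 2 apply at all weights, but Assumption 1 is a weak-interaction condition that a trained RBM need not satisfy.

## A PROOF OF THEOREMS

### A.1 THEOREM 1

We work after steps 1 and 2, so that $p_i\le q_i$. We prove by induction that $X_{\le i}\sim P_{\le i}$, $Y_{\le i}\sim Q_{\le i}$, and
$$\Pr(X_{\le i}=Y_{\le i}=x)=\min\{P_{\le i}(x),Q_{\le i}(x)\}\quad\text{for all }x.\tag{3}$$
The case $i=0$ is trivial. Assume the claim for $i-1$, and fix $x\in\{0,1\}^{i-1}$. Write $a=P_{<i}(x)$, $b=Q_{<i}(x)$, $p=p_i$, $q=q_i$ and $E=\{X_{<i}=Y_{<i}\}$. Then
$$\Pr(X_{<i}=x,E^c)=(a-b)_+,\qquad\Pr(Y_{<i}=x,E^c)=(b-a)_+.\tag{4}$$
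We have $L=b/a$ on $\{X_{<i}=x\}$ and $M=a/b$ on $\{Y_{<i}=x\}$. By (4), $L<1$ and $M<1$ almost surely on $E^c$, so the algorithm is well defined.

On $E^c$, the inequality $p\le q$ gives $\alpha\le p$ and $\beta\le1-q$. On $E\cap\{X_{<i}=x\}$,
$$\alpha=\frac{\min\{ap,bq\}}{\min\{a,b\}},\qquad\beta=\frac{\min\{a(1-p),b(1-q)\}}{\min\{a,b\}}.\tag{5}$$
In both cases $\alpha+\beta\le1$. Hence $(X_i,Y_i)$ equals $(1,1)$ with probability $\alpha$, equals $(0,0)$ with probability $\beta$, and equals $(0,1)$ otherwise. Multiplying (5) by $\min\{a,b\}$ proves (3).

Adding the contributions of $E$ and $E^c$ gives
$$\Pr\{X_{\le i}=(x,1)\}=\min\{ap,bq\}+(ap-bq)_+=ap.$$
This also holds when $a\le b$, since then both the contribution of $E^c$ and $(ap-bq)_+$ vanish. In the same way,
$$\Pr\{Y_{\le i}=(x,0)\}=\min\{a(1-p),b(1-q)\}+\big(b(1-q)-a(1-p)\big)_+=b(1-q).$$
The remaining probabilities follow by subtraction, which completes the induction.

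Summing (3) over $x$ gives maximality on prefixes. Since $X_i\le Y_i$, we have $\Pr(X_i\ne Y_i)=q_i-p_i$, which is the least value for any coupling. ∎

### A.2 THEOREM 2

The case $P=Q$ is trivial, so assume $P\ne Q$.

**Upper bound.** In coordinate $i$, the two Kullback–Leibler divergences sum to $\varepsilon_i\Delta_i$. Also $\varepsilon_i\le\Delta_i/4$. Pinsker's inequality, applied in both directions, gives for any block $T$
$$\mathrm{TV}(P_T,Q_T)\le\tfrac12\Big(\sum_{i\in T}\varepsilon_i\Delta_i\Big)^{1/2}\le\tfrac14\Big(\sum_{i\in T}\Delta_i^2\Big)^{1/2}.\tag{6}$$
Take the prefix $T=\{i:\Delta_i\le\lambda\}$. By Theorem 1, (6), and the inequality $K\sqrt z/2\le z/\lambda+\lambda K^2/16$,
$$\mathbb E\min\{d,K\}\le\sum_{i\notin T}\varepsilon_i+K\,\mathrm{TV}(P_T,Q_T)\le G(\lambda)+\lambda K^2/16.\tag{7}$$
This proves the last inequality in (2).

**Lower bound.** We state two lemmas for products $P=\bigotimes p_i$ and $Q=\bigotimes q_i$ on arbitrary finite alphabets, where $\varepsilon_i=\mathrm{TV}(p_i,q_i)$. Call functions $\psi_i$ *admissible* if $\max\psi_i-\min\psi_i\le1$, and $\psi_i(x)\le\psi_i(y)$ whenever $p_i(x)>q_i(x)$ and $p_i(y)<q_i(y)$. With $p_i^s=(1-s)p_i+sq_i$, put
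$$g_i=\mathbb E_{q_i}\psi_i-\mathbb E_{p_i}\psi_i,\qquad g=\sum_ig_i,\qquad V=\sum_i\int_0^1\mathrm{Var}_{p_i^s}(\psi_i)\,\mathrm ds.$$

**Lemma 1.** *For admissible functions, $\mathrm{OPT}_K\ge\frac34\,g\,\{1-(V+g^2/12+1)/K^2\}$.*

*Proof.* Subtracting constants, we may assume that each $\psi_i$ has mean zero under $(p_i+q_i)/2$. Then $|\psi_i|\le1$, and the mean of $\psi_i$ under $p_i^s$ is $(s-\frac12)g_i$.

Let $F$ be an antiderivative of $\frac34(1-z^2/K^2)_+$, and set $\Psi(x)=F(\sum_i\psi_i(x_i))$. The function $F$ is 1-Lipschitz and its range has length $K$. Thus $|\Psi(x)-\Psi(y)|\le\min\{d(x,y),K\}$, and $\mathrm{OPT}_K\ge\mathbb E_Q\Psi-\mathbb E_P\Psi$.

For $\varepsilon_i>0$, let $\nu_i^+=(q_i-p_i)_+/\varepsilon_i$ and $\nu_i^-=(p_i-q_i)_+/\varepsilon_i$. Let $Z_i^\pm$ be the values of $\psi_i$ at independent draws from $\nu_i^\pm$. Admissibility gives $Z_i^-\le Z_i^+$, so $g_i=\varepsilon_i\mathbb E(Z_i^+-Z_i^-)\ge0$. Let $R_i^s=\sum_{j\ne i}\psi_j(x_j)$, with independent $x_j\sim p_j^s$. Differentiating the mean of $\Psi$ under $\bigotimes_jp_j^s$ and integrating over $s$, we obtain
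$$\mathbb E_Q\Psi-\mathbb E_P\Psi=\sum_{i:\varepsilon_i>0}\varepsilon_i\,\mathbb E\int_{Z_i^-}^{Z_i^+}\Big\{\int_0^1\mathbb E\,F'(R_i^s+z)\,\mathrm ds\Big\}\mathrm dz.\tag{8}$$
The mean of $R_i^s$ is $(s-\frac12)(g-g_i)$. Hence, for fixed $|z|\le1$,
$$\int_0^1\mathbb E(R_i^s+z)^2\,\mathrm ds\le V+(g-g_i)^2/12+z^2\le V+g^2/12+1.$$
Substituting $F'(z)\ge\frac34(1-z^2/K^2)$ into (8) proves the lemma. ∎

**Lemma 2.** *Suppose that admissible functions are given for each $\lambda>0$, that $g(\lambda)$ is positive, continuous and nonincreasing with limit 0 at infinity, and that*
$$V(\lambda)\le g(\lambda)/\lambda+g(\lambda)/2.\tag{9}$$
*Let $K\ge4$, and let $\lambda_0$ solve $g(\lambda_0)=\lambda_0K^2/8$. Then $\mathrm{OPT}_K\ge\min\{g(\lambda_0)/2,\ K/3\}$.*

*Proof.* The solution $\lambda_0$ exists because $g(\lambda)/\lambda$ decreases continuously from $\infty$ to 0. Choose $\lambda\ge\lambda_0$ with $g(\lambda)=\min\{g(\lambda_0),2K/3\}$. At this value,
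$$\frac{V+g^2/12+1}{K^2}\le\frac18+\frac1{3K}+\frac1{27}+\frac1{K^2}<\frac13.$$
Lemma 1 now gives $\mathrm{OPT}_K\ge g(\lambda)/2$. ∎

Return to Bernoulli products with $p_i\le q_i$. Take $\psi_i(x)=w_ix$ with $w_i=\min\{1,\Delta_i/\lambda\}$. These functions are admissible, and $g(\lambda)=G(\lambda)$.

If $\Delta_i>0$, the mean value theorem gives $\varepsilon_i/\Delta_i=u_*(1-u_*)$ for some $u_*\in[p_i,q_i]$. The map $u\mapsto u(1-u)$ is 1-Lipschitz, and the average of $|u-u_*|$ over $[p_i,q_i]$ is at most $\varepsilon_i/2$. Therefore
$$\int_0^1\mathrm{Var}_{p_i^s}(\psi_i)\,\mathrm ds\le w_i^2\Big(\frac{\varepsilon_i}{\Delta_i}+\frac{\varepsilon_i}2\Big)\le w_i\varepsilon_i\Big(\frac1\lambda+\frac12\Big).$$
If $\Delta_i=0$, then $\psi_i=0$. So (9) holds, and Lemma 2 yields
$$\Phi_K\le\min\{K,\tfrac32G(\lambda_0)\}\le3\,\mathrm{OPT}_K.$$
This proves (2).

For $K\le3$, maximality gives $\mathbb E\min\{d,K\}\le3\,\mathrm{TV}(P,Q)\le3\,\mathrm{OPT}_K$. Finally, every concave cost can be written as $\varphi(d)=\sum_{K=1}^N\gamma_K\min\{d,K\}$ with $\gamma_K\ge0$. Hence $\mathbb E\,\varphi(d)\le3\sum_K\gamma_K\mathrm{OPT}_K\le3\,\mathrm{OPT}_\varphi$. ∎

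### A.3 COROLLARY 1

Let $K=\max\{4,\lceil2N^{1/4}\rceil\}\le4N^{1/4}$, and let $T=\{i:\Delta_i\le\lambda\}$. Write $G_A$ for the function $G$ of the pair $(P_A,Q_A)$. By Theorem 1 and (6),
$$\Pr(X_A\ne Y_A)\le\sum_{i\in A\setminus T}\varepsilon_i+\frac{\lambda\sqrt N}4\le G_A(\lambda)+\frac{\lambda K^2}{16}.$$
We minimize over $\lambda$ and apply (2) to $(P_A,Q_A)$. This bounds the probability by $3\,\mathrm{OPT}_K(P_A,Q_A)\le3K\,\mathrm{TV}(P_A,Q_A)$.

For the second claim, take $N\ge144$, $p_i=1/2$ and $q_i=1/2+3/\sqrt N$. By Chebyshev's inequality, each of $\sum_iX_i$ and $\sum_iY_i$ is within $\sqrt N$ of its mean with probability at least $3/4$. Every coupling therefore has $d(X,Y)\ge\sqrt N$ with probability at least $1/2$.

Form $A$ from $\lceil\sqrt N\rceil$ independent uniform indices. It contains a disagreement with probability at least $(1-e^{-1})/2$, so some fixed $A$ of at most this size does too. On the other hand, (6) gives $\mathrm{TV}(P_A,Q_A)=O(N^{-1/4})$. ∎

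### A.4 THEOREM 3

Assume $P\neq Q$. Consider one coordinate and drop its index. Let $\ell=\log(q/p)$, and let $\nu^\pm$ be as in Lemma 1. Attach a random label to a symbol $x$ as follows:

- If $\ell(x)=0$, the label is $\{x\}$.
- If $\ell(x)<0$, the label is $\{x,y\}$ with $y\sim\nu^+$.
- If $\ell(x)>0$, the label is $\{x,y\}$ with $y\sim\nu^-$.

For $\ell(x)<0<\ell(y)$, expansion gives
$$p(x)\nu^+(y)+p(y)\nu^-(x)=\frac{p(x)q(y)-p(y)q(x)}{\varepsilon}=q(x)\nu^+(y)+q(y)\nu^-(x).$$
So the label has the same law whether the symbol is drawn from $p$ or from $q$. By Bayes' rule, the two conditional laws of the symbol given its label still have likelihood ratio $e^\ell$.

Draw independent labels $\Lambda=(\Lambda_1,\dots,\Lambda_N)$, and fix the coordinates with singleton labels. Apply Algorithm 1 to the conditional products $P^\Lambda$ and $Q^\Lambda$ on the other coordinates. The result is a coupling of $P$ and $Q$ with
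$$\Pr(X\ne Y)=\mathbb E\,\mathrm{TV}(P^\Lambda,Q^\Lambda)=\mathbb E_P\big(1-e^{\sum_i\ell_i(X_i)}\big)_+=\mathrm{TV}(P,Q).$$
The same calculation in a single coordinate gives $\Pr(X_i\ne Y_i)=\varepsilon_i$.

Let $\psi_i$ be $\ell_i/\lambda$ clipped to $[-\frac12,\frac12]$. These functions are admissible, and $g(\lambda)=\sum_{i,x}|q_i(x)-p_i(x)|\,|\psi_i(x)|$. Where $\ell\ne0$,
$$\max\{p,q\}\,\psi^2=\frac{|q-p|\,\psi^2}{1-e^{-|\ell|}}\le|q-p|\,\psi^2\Big(1+\frac1{|\ell|}\Big)\le|q-p|\,|\psi|\Big(\frac12+\frac1\lambda\Big).$$
Summing over symbols and coordinates proves (9).

For a label $\{x,y\}$ with $\ell(x)<0<\ell(y)$, the conditional logit difference is $\Delta=\ell(y)-\ell(x)$, and $\min\{1,\Delta/\lambda\}\le2\{\psi(y)-\psi(x)\}$. Averaging (7) over the labels therefore gives $\mathbb E\min\{d,K\}\le2g(\lambda)+\lambda K^2/16$. For $K\ge4$, take $\lambda=\lambda_0$ and use Lemma 2:
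$$\mathbb E\min\{d,K\}\le\min\{K,\tfrac52g(\lambda_0)\}\le5\,\mathrm{OPT}_K.$$
Smaller $K$ and general $\varphi$ are handled as in Appendix A.2. ∎

### A.5 THEOREM 4

**Lemma 3.** *If $\Delta_i\le|y_i|+|z_i|$ for all $i$, then Algorithm 1 satisfies*
$$\mathbb E\|X-Y\|_2\le\Big\{\big(\|y\|_1/4\big)^{1/3}+\big(\sqrt N\|z\|_2^2/16\big)^{1/3}\Big\}^{3/2}.$$

*Proof.* Fix $u>0$, and set $\lambda=4u^2/\sqrt N$ and $T=\{i:\Delta_i\le\lambda\}$. Let $d_0$ and $d_1$ count the disagreements inside and outside $T$. Put $J_0=\sum_{i\in T}\Delta_i^2/\lambda$, $J_1=\sum_{i\notin T}\Delta_i$ and $J=J_0+J_1$. Theorem 1 and (6) give
$$\mathbb E\,d_1\le J_1/4,\qquad\mathbb E\,d_0\le\sqrt{N\lambda J_0}/4,\qquad\Pr(d_0>0)\le\sqrt{\lambda J_0}/4.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\sqrt{d_0+d_1}\le\sqrt{\mathbb E\,d_1}+\sqrt{\Pr(d_0>0)\,\mathbb E\,d_0}\le\tfrac12\big(\sqrt{J_1}+u\sqrt{J_0}\big)\le\tfrac12\sqrt{(1+u^2)J}.$$
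With $w_i=\min\{1,\Delta_i/\lambda\}$, we have $J=\sum_iw_i\Delta_i$ and $\sum_iw_i^2\le J/\lambda$. Thus $J\le\|y\|_1+\|z\|_2\sqrt{J/\lambda}$, which implies $\sqrt J\le\sqrt{\|y\|_1}+\|z\|_2/\sqrt\lambda$.

Writing $a=\sqrt{\|y\|_1}/2$ and $b=N^{1/4}\|z\|_2/4$, we obtain $\mathbb E\|X-Y\|_2\le(a+b/u)\sqrt{1+u^2}$. The choice $u=(b/a)^{1/3}$, or a limit if $ab=0$, gives $(a^{2/3}+b^{2/3})^{3/2}$. ∎

Let $\delta=h_t-h'_{t-1}$, so that $\|\delta\|_1=\|\delta\|_2^2$. Lemma 3 with $y=S\delta$ and $z=D\delta$ bounds the conditional mean of $\|v_{t+1}-v'_t\|_2$ by $\kappa_v^{3/2}\|\delta\|_2$. The hidden update likewise contributes the factor $\kappa_h^{3/2}$, which proves the contraction.

It follows that $\Pr(h_t\ne h'_{t-1})\le\mathbb E\|h_t-h'_{t-1}\|_2\le\sqrt n\,\rho^{t-1}$. Once the hidden layers agree, Theorem 1 makes the chains identical from the next sweep onward. This gives the tail bound. Summing it,
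$$\mathbb E(\tau)\le2+\sum_{j\ge0}\min\{1,\sqrt n\rho^j\}\le2+\Big\lceil\frac{\log n}{2(1-\rho)}\Big\rceil+\frac1{1-\rho}.$$

The $t$-th correction in (1) has norm at most $2B\,\mathbf 1\{\tau>t\}$, so Minkowski's inequality gives the second-moment bound. In particular, the series may be integrated term by term. Since $\xi_t$ and $\eta_t$ have the same law, it telescopes to $\lim_t\mathbb Ef(\xi_t)=\mathbb E_{\mathcal M}f$. ∎

### A.6 PROPOSITION 1

Take $p_i=1/2$ and $q_i=1/2+1/N$ with $N\ge4$. Under CRN, the vectors differ with probability at least $1-e^{-1}$. Under Algorithm 1, Theorem 1 and (6) give
$$\mathbb E\sqrt d\le\{\mathrm{TV}(P,Q)\,\mathbb E\,d\}^{1/2}=O(N^{-1/4}).$$

For the second claim, recall the visible update of Qiu et al. It returns equal vectors with probability $\omega(P,Q)$. Otherwise it draws CRN proposals $(x,y)$ in independent rounds. It accepts $x$ with probability $(1-Q(x)/P(x))_+$ and $y$ with probability $(1-P(y)/Q(y))_+$, and keeps the first accepted value of each.

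Take $p_1=1/3$, $q_1=2/3$, and $p_i=q_i=1/2$ for $i>1$. The optimal cost is $1/3$. The loop is entered with probability $1/3$. With conditional probability $1/6$, its first round has $x_1=y_1=0$ and accepts $x$, in which case $y$ is rejected. Acceptance depends only on the first coordinate, so on this event the other $N-1$ coordinates of the two outputs are independent and uniform. The expected distance is therefore $\Omega(\sqrt N)$. ∎

### A.7 THEOREM 5

**The couplings of Qiu et al. are two-scale.** In both methods, the hidden coordinate pairs are independent given the visible layers. In the general coupling, the law of the visible pair dominates $(P-Q)_+\otimes(Q-P)_+$, and so does $P\otimes Q$. This common part has mass $(1-\omega)^2\ge1-2\omega$, so $C=2$ suffices. In the RBM coupling, the output equals the first pair of CRN proposals unless the initial meeting succeeds or one of these two proposals is rejected. Each of the three events has probability $\omega$, so $C=3$ suffices.

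**Construction.** Let $r=n/2$, and let $\Gamma$ be an $r\times r$ matrix of independent standard normal entries. We have $\Pr(\|\Gamma\|_2>3\sqrt r)\le e^{-r/2}$ (Davidson & Szarek, 2001).

For fixed $\delta\ne0$, the entries of $\Gamma\delta$ are independent, and each has magnitude below $\|\delta\|_2/64$ with probability at most $1/64$. The probability that at least $r/2$ of them do is at most $2^r64^{-r/2}=4^{-r}$. For large $r$ we have $e^{-r/2}+2\cdot3^r4^{-r}<1$, so we can fix $\Gamma$ with two properties:

- $\|\Gamma\|_2\le3\sqrt r$.
- For every nonzero $\delta\in\{0,\pm1\}^r$, both $\Gamma\delta$ and $\Gamma^{\mathrm T}\delta$ have at least $r/2$ entries of magnitude at least $\|\delta\|_2/64$.

Split each layer into halves, $v=(v^{(1)},v^{(2)})$ and $h=(h^{(1)},h^{(2)})$. Set the biases to zero and take
$$W=\begin{pmatrix}D_0&I/2\\I/2&0\end{pmatrix},\qquad D_0=\frac{\Gamma}{4r^{3/4}}.$$

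**Part 1.** Let $S$ consist of the two blocks $I/2$, and let $D=W-S$. Then $\|S\|_1=\|S\|_\infty=1/2$ and $\|D\|_2^2\le9/(16\sqrt r)$. Hence
$$\kappa_v=\kappa_h\le\tfrac12+(9\sqrt2/256)^{1/3}<0.87.$$
Thus $\rho<2/3$, and Theorem 4 gives the claim.

**Part 2.** Put $d_*=\sqrt r/10240^2$. Call two layers *separated* if their first halves differ in at least $d_*$ coordinates. We show that a half-step is very unlikely to destroy separation. By symmetry it suffices to treat the visible update. Let $h$ and $h'$ be separated, and put $\delta=h^{(1)}-h'^{(1)}$.

First we bound the overlap. The logits of $v^{(2)}$ are $h^{(1)}/2$, so at least $d_*$ coordinates have $\varepsilon_i=\sigma(1/2)-\sigma(0)>1/10$. Therefore
$$\omega(P,Q)\le\sum_x\sqrt{P(x)Q(x)}\le\prod_i(1-\varepsilon_i^2)^{1/2}\le e^{-d_*/200}.\tag{10}$$

Next consider $v^{(1)}$, whose logits are $D_0h^{(1)}+h^{(2)}/2$. Every $x\in\{0,1\}^r$ satisfies $\|D_0x\|_2^2\le9\sqrt r/16$, so at most $36\sqrt r$ entries of $D_0x$ exceed $1/8$ in magnitude. For large $r$ there are thus at least $r/2-72\sqrt r\ge r/4$ indices with
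$$|(D_0h^{(1)})_i|\le\tfrac18,\qquad|(D_0h'^{(1)})_i|\le\tfrac18,\qquad|(D_0\delta)_i|\ge\frac{\sqrt{d_*}}{256\,r^{3/4}}.$$
At such an index both logits lie in $[-1/8,5/8]$, where $\sigma'\ge1/5$. Their difference is $(D_0\delta)_i$ plus one of $0,\pm1/2$. Since $|(D_0\delta)_i|\le1/4$, this difference has magnitude at least $|(D_0\delta)_i|$. Consequently
$$\sum_{i\le r}\varepsilon_i\ge\frac r4\cdot\frac15\cdot\frac{\sqrt{d_*}}{256\,r^{3/4}}=2d_*.$$

Under any coupling with independent coordinate pairs, the number of disagreements in $v^{(1)}$ is a sum of independent indicators with mean $\mu\ge2d_*$. By the Chernoff bound, it is below $d_*$ with probability at most $e^{-\mu/8}\le e^{-d_*/4}$. Together with (10), this shows that a $C$-two-scale half-step destroys separation with conditional probability at most $(C+1)e^{-d_*/200}$.

It remains to treat the initial sweep. Given $v_1$, at least $r-36\sqrt r$ coordinates of $h_1^{(1)}$ have logits in $[-1/8,5/8]$. Each differs from the corresponding coordinate of $h'_0$ independently, with probability at least $1/3$. For large $r$, the same Chernoff bound shows that $h_1$ and $h'_0$ are separated except with probability at most $e^{-d_*/4}$.

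If $\tau\le t$, then separation fails either initially or in one of at most $2(t-1)$ later half-steps. A union bound gives $\Pr(\tau\le t)\le2(C+1)\,t\,e^{-d_*/200}$, which is the claim with $c_0=(200\sqrt2\cdot10240^2)^{-1}$. Taking $t=e^{c_0\sqrt n}/\{4(C+1)\}$ gives the bound on $\mathbb E(\tau)$. ∎
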